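# How slowly must the weights of a W-mapping vary? Convergence theorems and a counterexample in Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Colao, Marino and Xu proved strong convergence, in Hilbert spaces, of a viscosity scheme built from a resolvent and W-mappings with slowly varying weights in $[a,b]\subset(0,1)$. We show that slow variation is unnecessary in every reflexive, strictly convex Banach space with a uniformly Gâteaux differentiable norm. We then study the scheme without resolvent in uniformly smooth spaces, assuming that each W-mapping fixes only the common fixed points. Convergence holds for all such spaces, mappings and nonsummable vanishing step sizes if and only if every weight except the outermost is almost constant on blocks of any prescribed length, recurring with bounded gaps. Necessity is proved in a renorming of $\ell^2$ arbitrarily close to the Hilbert norm. Its unit sphere contains an infinite-dimensional convex set, and every such counterexample needs one.

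*Keywords:* W-mapping; Nonexpansive mapping; Viscosity approximation; Strict convexity; Invariant measure

## 1. Introduction

Let $X$ be a smooth real Banach space with normalized duality mapping $J$. Let $A$ be a bounded linear operator with $\langle Ax,Jx\rangle\ge\bar\gamma\|x\|^2$ for all $x$, let $f$ be an $\alpha$-contraction on $X$, and let $0<\gamma<\bar\gamma/\alpha$.

Let $T_1,\dots,T_N:X\to X$ be nonexpansive, with $F:=\bigcap_i\mathrm{Fix}(T_i)\neq\emptyset$. The *W-mapping* [4,19] with weights $\lambda=(\lambda_1,\dots,\lambda_N)$ is given by
$$U_0:=I,\qquad U_i:=\lambda_iT_iU_{i-1}+(1-\lambda_i)I,\qquad W_\lambda:=U_N. \tag{1}$$
We write $W_n$ when the weights are $\lambda_{n,i}\in[a,b]$, where $0<a\le b<1$. If $X$ is strictly convex, then [4]

**(W)** $\mathrm{Fix}(W_\lambda)=F$ for every $\lambda\in[a,b]^N$.

Let $B$ be an m-accretive operator with resolvents $S_r=(I+rB)^{-1}$, and suppose that $\Omega:=F\cap B^{-1}0\ne\emptyset$. For $x_1\in X$, $\beta\in[0,1)$, $\epsilon_n\in(0,1)$ and $r_n>0$, consider
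$$u_n=S_{r_n}x_n,\qquad x_{n+1}=\epsilon_n\gamma f(x_n)+\beta x_n+\big((1-\beta)I-\epsilon_nA\big)W_nu_n. \tag{2}$$
The intended limit is the solution $x^*\in\Omega$ of
$$\langle (A-\gamma f)x^*,J(p-x^*)\rangle\ge0\qquad\forall p\in\Omega. \tag{3}$$
In a Hilbert space, the resolvents of a monotone equilibrium problem are of the form $S_r$ under the usual hypotheses [1].

Atsushiba and Takahashi [4] and Yao [22] studied schemes of this kind with $B=0$; see also [5]. Colao, Marino and Xu [7] noticed an unjustified exchange of limits in [4,22]. By another argument they proved that (2), with equilibrium resolvents and $\beta>0$, converges in Hilbert spaces provided that

- **(C1)** $\epsilon_n\to0$ and **(C2)** $\sum_n\epsilon_n=\infty$;
- **(D1)** $\liminf_n r_n>0$ and **(D2)** $r_n/r_{n+1}\to1$;
- **(E1)** $\lambda_{n+1,i}-\lambda_{n,i}\to0$ for every $i$.

Conditions (D2) and (E1) serve to obtain $x_{n+1}-x_n\to0$. In uniformly convex spaces one can use strong nonexpansiveness instead, following Saejung [15] and Aoyama and Toyoda [2,3]. These are the closest earlier results that we know. Irregular resolvent parameters in Hilbert spaces are also treated in [23,24]. Without uniform convexity, Suzuki [17] and Chidume and Chidume [6] showed that (C1) and (C2) suffice for one averaged mapping. With several mappings and oscillating weights, neither approach applies (see Remark 1).

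We prove that uniform convexity is not needed. Conditions (D2) and (E1) can be deleted in every reflexive, strictly convex space with a uniformly Gâteaux differentiable norm. The proof compares the iterates with a stationary solution over an invariant measure generated by the parameters.

One might expect that strict convexity matters only through (W). We show that this is false, and we find the exact condition that replaces (E1).

A *block* is a finite set of consecutive indices. An *$m$-pause* of a real sequence is a block of $m$ indices on which its oscillation is at most $1/m$. The sequence has *property (P)* if, for every $m$, all sufficiently long blocks contain an $m$-pause. Our condition is

**(E0)** $\{\lambda_{n,i}\}_n$ has property (P) for $i=1,\dots,N-1$.

This is much weaker than (E1). For example, fix a large integer $K$. Let a sequence equal $a$ on all blocks $[lK^m,lK^m+m)$, $l,m\ge1$, and alternate between $a$ and $b$ elsewhere. It has property (P), although it jumps by $b-a$ on a set of lower density close to $1$.

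For $B=0$ and under (W), condition (E0) is necessary and sufficient for convergence in all uniformly smooth spaces, for all mappings and all step sizes satisfying (C1) and (C2).

## 2. Preliminaries

Put
$$\Delta_s(x,v):=\Big|\frac{\|x+sv\|^2-\|x\|^2}{2s}-\langle v,Jx\rangle\Big|.$$
The norm is *uniformly Gâteaux differentiable* (UG) if and only if
$$\lim_{s\to0}\ \sup_{\|x\|\le M}\Delta_s(x,v)=0\qquad\forall v\in X,\ M>0. \tag{4}$$
In that case $x\mapsto\langle v,Jx\rangle$ is uniformly continuous on bounded sets. Uniformly smooth norms are UG. We also use
$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle. \tag{5}$$
Call $X$ *admissible* if it is uniformly smooth, or if it is reflexive, strictly convex and UG.

**Lemma 2.1.** (See [11,14,20].) *Let $X$ be admissible.*

(a) *If $B$ is m-accretive and has a zero, then $S_\infty x:=\lim_{r\to\infty}S_rx$ exists and lies in $B^{-1}0$ for every $x$.*

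(b) *Let $R$ be a nonexpansive self-mapping of a closed convex set $C$, with $\mathrm{Fix}(R)\ne\emptyset$. For $u\in C$, the solution of $z_t=tu+(1-t)Rz_t$ converges as $t\downarrow0$. Its limit $Qu$ is the unique $q\in\mathrm{Fix}(R)$ with $\langle u-q,J(p-q)\rangle\le0$ for all $p\in \mathrm{Fix}(R)$. The mapping $Q$ is nonexpansive.*

By (a) and the resolvent identity, $r\mapsto S_rx$ is continuous on $(0,\infty]$. Accretivity gives
$$\|S_rx-p\|\le\big\|\tfrac12(x+S_rx)-p\big\|\qquad(p\in B^{-1}0,\ 0<r\le\infty). \tag{6}$$
Put $R_\lambda:=T_NU_{N-1}$, so that $W_\lambda=(1-\lambda_N)I+\lambda_NR_\lambda$. Induction in (1), as in [7, Lemma 2.8], gives
$$\|R_\lambda x-R_{\lambda'}x\|\le2\|x-p\|\sum_{i<N}|\lambda_i-\lambda_i'|\qquad(p\in F). \tag{7}$$

**Lemma 2.2.** (See [21].) *If $s_n\ge0$, $t_n\in(0,1)$, $\sum t_n=\infty$ and $s_{n+1}\le(1-t_n)s_n+o(t_n)$, then $s_n\to0$.*

**Lemma 2.3.** (See [8].) *Let $R$ be a nonexpansive self-mapping of a bounded convex subset $C$ of a normed space. If $z_0\in C$ and $z_k=(1-\theta_k)z_{k-1}+\theta_kRz_{k-1}$ with $\theta_k\in(0,1)$, then*
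$$\|z_L-Rz_L\|\le\operatorname{diam}(C)\Big(\pi\sum_{k=1}^L\theta_k(1-\theta_k)\Big)^{-1/2}.$$

The next lemma is a form of Šmulian's criterion.

**Lemma 2.4.** *Let $X$ be UG, and let $\|x_j\|\to\rho$ and $\|z_j\|\to\rho$. Then $\langle v,Jx_j-Jz_j\rangle\to0$ for every $v$ in each of the following cases:*

(a) $\|\frac12(x_j+z_j)\|\to\rho$;

(b) $z_j=(1-\theta_j)x_j+\theta_jx_j'$, *where* $\|x_j'\|\le\|x_j\|$ *and* $0\le\theta_j\le\bar\theta<1$.

**Proof.** (a) By convexity and (4), uniformly in $j$ as $s\downarrow0$,
$$2\big\|\tfrac12(x_j+z_j)\big\|^2\le\|x_j+sv\|^2+\|z_j-sv\|^2=\|x_j\|^2+\|z_j\|^2+2s\langle v,Jx_j-Jz_j\rangle+o(s).$$
Hence $\liminf_j\langle v,Jx_j-Jz_j\rangle\ge0$. The same holds for $-v$.

(b) We have $z_j=\kappa_j\frac12(x_j+z_j)+(1-\kappa_j)x_j'$ with $\kappa_j=(1-\theta_j)/(1-\theta_j/2)\in[1-\bar\theta,1]$. Taking norms shows that (a) applies. □

**Lemma 2.5.** *If $X$ is admissible and $\mu$ is a probability measure, then $\mathcal E=L^2(\mu;X)$ is admissible, and $\langle v,J_{\mathcal E}x\rangle=\int\langle v,Jx\rangle\,d\mu$.*

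**Proof.** Reflexivity, strict convexity and uniform smoothness pass to $\mathcal E$ by classical results [9,10]. It remains to check (4). Let $\|x\|_{\mathcal E}\le M$ and $Z=\{\omega:\|x(\omega)\|>L\}$, so that $\mu(Z)\le M^2/L^2$. For $|s|\le1$ we have $\Delta_s(y,w)\le2\|y\|\|w\|+\|w\|^2$. Thus
$$\int\Delta_s(x,v)\,d\mu\le\int\sup_{\|y\|\le L}\Delta_s(y,v(\omega))\,d\mu+2M\|v1_Z\|_{\mathcal E}+\|v1_Z\|_{\mathcal E}^2.$$
The last two terms are small for large $L$, uniformly in $x$. For fixed $L$, the first tends to zero with $s$ by dominated convergence. □

For a functional $\phi$ of norm one, let $P_\phi:=\{z:\phi(z)=\|z\|\}$. This is a closed convex cone, generated by a convex subset of the unit sphere. Applying $\phi$ to $x=z+(x-z)$ shows that
$$x\in P_\phi,\quad\|z\|+\|x-z\|\le\|x\|\quad\Longrightarrow\quad z,\ x-z\in P_\phi. \tag{8}$$

**Lemma 2.6.** *Suppose that every convex subset of the unit sphere of $X$ is finite-dimensional. Let $R_k:X\to X$ be nonexpansive with $\mathrm{Fix}(R_k)=F\neq\emptyset$, and let*
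$$c_{k-1}=(1-\theta_k)c_k+\theta_kR_kc_k,\qquad 0<\theta_k<1,\quad k\ge1.$$
*If $\|c_k-p\|$ is independent of $k$ for every $p\in F$, then $c_0\in F$.*

**Proof.** Suppose that $c_0\notin F$, and take $p_0\in F$. By (8), the set
$$\{p\in F:\|p-p_0\|+\|c_0-p\|=\|c_0-p_0\|\}$$
is compact. Choose a point of it nearest to $c_0$, translate that point to the origin, and put $\rho=\|c_0\|$. By the triangle inequality and this choice,
$$\text{no }p\in F\setminus\{0\}\text{ satisfies }\|p\|+\|c_0-p\|=\rho. \tag{9}$$

Take $\phi$ of norm one with $\phi(c_0)=\rho$. Since $\|R_kc_k\|\le\|c_k\|=\rho$, induction gives $\phi(c_k)=\phi(R_kc_k)=\rho$. So these points lie in the finite-dimensional cone $P_\phi$.

Let $P_k$ be the smallest face of $P_\phi$ containing $c_k$. Then $P_k\subset P_{k-1}$ and $R_kc_k\in P_{k-1}$. A proper subface has smaller dimension, so we can fix $k$ with $P_k=P_{k-1}$.

The point $c_k$ lies in the relative interior of $P_k$. Hence, for small $h>0$, the nonempty compact convex set $D=\{z\in P_k:\phi(z)=h\}$ satisfies $c_k-D\subset P_k$. For $z\in D$ we obtain
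$$\|R_kz\|\le h,\qquad\|R_kc_k-R_kz\|\le\|c_k-z\|=\rho-h.$$
Both inequalities must be equalities. By (8), $R_kz$ and $R_kc_k-R_kz$ belong to $P_\phi$. Their sum lies in the face $P_k$, so $R_kz\in D$.

Brouwer's theorem now gives $p\in D\cap F$. Then $\|p\|=h$ and $\|c_0-p\|=\|c_k-p\|=\rho-h$, contrary to (9). □

**Lemma 2.7.** *Let finitely many sequences, with values in compact intervals, have property (P). Then, for every $m$, all sufficiently long blocks contain a common $m$-pause. Any continuous function on the product of the intervals maps them to a sequence with property (P).*

**Proof.** Use induction on the number of sequences. For large $m'\ge m$, an $m'$-pause of the first sequence contains a common $m$-pause of the others. The second assertion follows by uniform continuity. □

## 3. Main results

**Theorem 3.1.** *Let $T_i$, $B$, $A$, $f$, $\gamma$ and $\beta$ be as in Section 1, with $\Omega\ne\emptyset$ and $\lambda_{n,i}\in[a,b]\subset(0,1)$. Assume (C1), (C2), (D1) and one of the following:*

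(i) *$X$ is reflexive, strictly convex and UG;*

(ii) *$X$ is uniformly smooth, $B=0$, (W) holds, and every convex subset of the unit sphere is finite-dimensional;*

(iii) *$X$ is uniformly smooth, $B=0$, and (W) and (E0) hold.*

*Then (3) has a unique solution $x^*\in\Omega$, and the sequences $\{x_n\}$ and $\{u_n\}$ in (2) converge to it in norm.*

**Proof.** Let $\Lambda$ be the compact metrizable space $[a,b]^N\times[\inf_nr_n,\infty]$. For $\xi=(\lambda,r)\in\Lambda$ put
$$V_\xi:=\beta I+(1-\beta)W_\lambda S_r.$$
These mappings are nonexpansive, and $(\xi,x)\mapsto V_\xi x$ is continuous. Let $\xi_n$ be the parameter at step $n$, and write $V_n=V_{\xi_n}$. When $B=0$,
$$V_\xi=(1-\theta)I+\theta R_\lambda,\qquad\theta=(1-\beta)\lambda_N\in[(1-\beta)a,b]. \tag{10}$$

**Step 1.** *$\mathrm{Fix}(V_\xi)=\Omega$ for all $\xi$. In case (i), if $p\in\Omega$ and $\|V_\xi x-p\|=\|x-p\|$, then $x\in\Omega$.*

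*Proof of Step 1.* Cases (ii) and (iii) follow from (W). In case (i), the equality forces
$$\|W_\lambda S_rx-p\|=\|S_rx-p\|=\|x-p\|.$$
By (6) and strict convexity, $S_rx=x$. Descending in (1), we get $\|U_ix-p\|=\|x-p\|$ for all $i$. Strict convexity then gives $T_iU_{i-1}x=U_ix=x$ for all $i$, so $x\in F$.

**Step 2.** *Reduction to a constant anchor* (compare [18]).

*Proof of Step 2.* For $s>0$ we have $\|(I+sA)y\|\ge(1+s\bar\gamma)\|y\|$. Taking $y=(I-sA)x$ gives
$$\|I-sA\|\le\frac{1+s^2\|A\|^2}{1+s\bar\gamma}=1-s\bar\gamma+O(s^2).$$
Let $Q$ be the retraction onto $\Omega$ given by Step 1 and Lemma 2.1. For small $s$, the mapping $Q(I-s(A-\gamma f))$ is a contraction. Its fixed point $x^*$ is the unique solution of (3).

Put $u=x^*-(A-\gamma f)x^*$, so that $Qu=x^*$, and define
$$y_1=u,\qquad y_{n+1}=\epsilon_nu+(1-\epsilon_n)V_ny_n. \tag{11}$$
It suffices to prove that $y_n\to x^*$. Indeed, write (2) as $x_{n+1}=\Psi_nx_n$. The Lipschitz constant of $\Psi_n$ is at most $1-(\bar\gamma-\gamma\alpha)\epsilon_n+O(\epsilon_n^2)$. If $y_n\to x^*$, then
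$$\Psi_ny_n-y_{n+1}=\epsilon_n\big(\gamma f(y_n)-AW_nS_{r_n}y_n+V_ny_n-u\big)=o(\epsilon_n).$$
Lemma 2.2 gives $x_n-y_n\to0$. Also $\|u_n-x^*\|\le\|x_n-x^*\|$.

We now translate (11) so that $x^*=0$. With $M=\|u\|$, we have
$$\|y_n\|\le M,\qquad y_{n+1}-V_ny_n\to0,\qquad\langle u,Jp\rangle\le0\quad\forall p\in\Omega. \tag{12}$$
Suppose, for a contradiction, that $\rho:=\limsup_n\|y_n\|>0$. Put $\ell_n=\langle u,Jy_n\rangle$.

**Step 3.** *There are $\delta>0$ and $n_j\to\infty$ such that $\lim_j\ell_{n_j-k}=\delta$ for every $k\ge0$.*

*Proof of Step 3.* We first choose a subsequence, in the spirit of [12]. By (5),
$$\|y_{n+1}\|^2\le(1-\epsilon_n)\|y_n\|^2+2\epsilon_n\ell_{n+1}.$$
Suppose that no subsequence satisfies both $\|y_n\|\to\rho$ and $\ell_n\ge\rho^2/4$. Then there is $\tau\in[\rho^2/2,\rho^2)$ such that, for large $n$, $\|y_n\|^2>\tau$ implies $2\ell_n\le\tau$. Thus
$$(\|y_{n+1}\|^2-\tau)_+\le(1-\epsilon_n)(\|y_n\|^2-\tau)_+,$$
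and (C2) gives $\rho^2\le\tau$, which is false. Hence we can arrange that $\|y_{n_j}\|\to\rho$ and $\ell_{n_j}\to\delta>0$.

Both limits propagate backwards. Let $n=n_j-k$, and assume that $\|y_{n+1}\|\to\rho$ and $\ell_{n+1}\to\delta$ as $j\to\infty$. By (12), $\|V_ny_n\|\to\rho$ and $\langle u,JV_ny_n\rangle\to\delta$. Since $\|V_ny_n\|\le\|y_n\|$, the definition of $\rho$ gives $\|y_n\|\to\rho$.

If $\beta>0$, apply Lemma 2.4(b) to $y_n$ and $V_ny_n$. If $\beta=0$, then $\|S_{r_n}y_n\|\to\rho$. In that case apply (6) and Lemma 2.4(a) to $y_n$ and $S_{r_n}y_n$, and then Lemma 2.4(b) to $S_{r_n}y_n$ and $W_nS_{r_n}y_n$. Either way, $\ell_n\to\delta$.

**Step 4.** *There is $K_0$ such that, whenever $\|y\|,\|v\|\le M$, $0<t<1$ and $v=tu+(1-t)v'$,*
$$\langle u,Jy\rangle\le\frac\delta2+K_0\|v\|^2+\frac{1-t}{2t}\big(\|y-v'\|^2-\|y-v\|^2\big). \tag{13}$$

*Proof of Step 4.* Since $t(u-v)=(1-t)(v-v')$, inequality (5) shows that the last term of (13) is at least $\langle u-v,J(y-v)\rangle$. This is the computation used in [16]. The difference
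$$\langle u,Jy\rangle-\langle u-v,J(y-v)\rangle$$
is bounded, and it tends to zero with $v$, uniformly in $y$. So it is at most $\delta/2+K_0\|v\|^2$ for a suitable $K_0$.

For the next two steps, let $Y=\Lambda^{\mathbb N}$, with the shift $\sigma(\omega_1,\omega_2,\dots)=(\omega_2,\omega_3,\dots)$. A point of $Y$ represents a history of parameters. For $z:Y\to X$ put
$$(\mathcal Vz)(\omega):=V_{\omega_1}z(\sigma\omega).$$
By the contraction principle, $z_t=tu+(1-t)\mathcal Vz_t$ has a unique continuous solution, and $\|z_t(\omega)\|\le M$.

**Step 5.** *In cases (i) and (ii), $\lim_{t\downarrow0}\int\|z_t\|^2d\mu=0$ for every $\sigma$-invariant Borel probability measure $\mu$ on $Y$.*

*Proof of Step 5.* By invariance, $\mathcal V$ is nonexpansive on $\mathcal E=L^2(\mu;X)$, and $\mathcal V0=0$. Lemmas 2.5 and 2.1 show that $z_t\to z$ in $\mathcal E$, where $\mathcal Vz=z$ and
$$\|z\|_{\mathcal E}^2\le\int\langle u,Jz(\omega)\rangle\,d\mu. \tag{14}$$
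For almost every $\omega$, the points $c_k=z(\sigma^k\omega)$ satisfy $c_{k-1}=V_{\omega_k}c_k$ for all $k\ge1$. Thus $\|c_k-p\|$ is nondecreasing in $k$ for every $p\in\Omega$.

Since $z$ is essentially separably valued, Poincaré's recurrence theorem gives $\liminf_k\|c_k-c_0\|=0$ almost everywhere. Hence $\|c_k-p\|$ is constant in $k$, simultaneously for all $p\in\Omega$. It follows that $c_0\in\Omega$, by Step 1 in case (i), and by (10) and Lemma 2.6 in case (ii). Now (12) and (14) give $z=0$.

**Step 6.** *Conclusion in cases (i) and (ii).*

*Proof of Step 6.* By a diagonal argument, assume that $\xi_{n_j-k}\to\omega_k$ for each $k\ge1$. Fix $t$ and put $v_k=z_t(\sigma^k\omega)$. Then
$$v_k=tu+(1-t)v_k',\qquad v_k':=V_{\omega_{k+1}}v_{k+1}.$$
The vectors $v_k$ do not depend on $j$. So (12) and the continuity of $\xi\mapsto V_\xi v_{k+1}$ give
$$\|y_{n_j-k}-v_k'\|\le\|y_{n_j-k-1}-v_{k+1}\|+o(1)\qquad(j\to\infty).$$
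Apply (13) to $y_{n_j-k}$ and $v_k$, and average over $0\le k<L$. The last terms telescope. Letting $j\to\infty$ and using Step 3, we get
$$\frac\delta2\le\frac{K_0}{L}\sum_{k=0}^{L-1}\|z_t(\sigma^k\omega)\|^2+\frac{2M^2}{tL}.$$
Let $\mu$ be a weak* cluster point, as $L\to\infty$, of the empirical measures of $\omega,\sigma\omega,\dots,\sigma^{L-1}\omega$. It is invariant, by the Krylov–Bogolyubov argument, and it does not depend on $t$. Since $z_t$ is continuous, $\delta/2\le K_0\int\|z_t\|^2d\mu$ for every $t$. This contradicts Step 5.

**Step 7.** *Conclusion in case (iii).*

*Proof of Step 7.* By Lemma 2.7, there is $L_m$ such that every block of length $L_m$ contains a common $m$-pause of the first $N-1$ weights. By Step 3, some block of that length satisfies $|\ell_n-\delta|\le1/m$ throughout. Let $p_m$ be the last index of a common $m$-pause in it. Then $p_m\ge m$ and $\ell_{p_m}\to\delta$.

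Pass to a subsequence along which the weights at $p_m$ converge to some $\lambda$, and put $R=R_\lambda$. Fix $L$. By (7), (10) and (12), the point $y_{p_m}$ differs by $o(1)$ from the result of $L$ averaged steps of $R$, started at $y_{p_m-L}$, with parameters in $[(1-\beta)a,b]$. Lemma 2.3, applied on the ball of radius $M$, gives
$$\limsup_m\|y_{p_m}-Ry_{p_m}\|\le2M\big(\pi L(1-\beta)a(1-b)\big)^{-1/2}.$$
Since $L$ is arbitrary, $y_{p_m}-Ry_{p_m}\to0$.

Let $v_t=tu+(1-t)Rv_t$. Applying (13) to $y_{p_m}$ and $v_t$ yields $\delta/2\le K_0\|v_t\|^2$. But $v_t\to Qu=0$, by (W) and Lemma 2.1. This contradiction ends the proof. □

We now show that (E0) cannot be weakened in (iii), and that the condition on the sphere cannot be omitted from (ii). We write $|\cdot|$ for the Hilbert norm of $\ell^2$.

**Theorem 3.2.** *For every $\eta\in(0,1)$ there are a uniformly smooth norm on $X=\ell^2$, with*
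$$(1-\eta)\|x\|\le|x|\le(1+\eta)\|x\|,$$
*and a vector $e$ with the following property. Let $N\ge2$ and $\beta\in[0,1)$, and let $\lambda_{n,i}\in[a,b]\subset(0,1)$ violate (E0). Then there are nonexpansive mappings $T_1,\dots,T_N:X\to X$ and a sequence $\{\epsilon_n\}$ satisfying (C1) and (C2) such that:*

(a) *$\mathrm{Fix}(W_\lambda)=F=\{0\}$ for every $\lambda\in(0,1)^N$;*

(b) *for every $x_1$, the sequence*
$$x_{n+1}=\epsilon_ne+\beta x_n+(1-\beta-\epsilon_n)W_nx_n \tag{15}$$
*fails to converge in norm.*

*If the weights are also periodic in $n$, then (b) holds for every $\{\epsilon_n\}$ satisfying (C1) and (C2).*

Scheme (15) is (2) with $A=I$, $B=0$, $\gamma=1$ and $f\equiv e$. In the construction, a point of the sphere stores a running mean and variance of the weights. It stays on the sphere while the variance exceeds a threshold. We store this information at infinitely many scales, to exclude the small fixed points found in the proof of Lemma 2.6.

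**Proof.** **Step 1.** *The space.*

Label an orthonormal basis as $e$ and $e_{k,i}$, where $k\ge1$ and $i\in\{0,1,2,3\}$. The set
$$D=\Big\{e+\sum_{k,i}s_{k,i}2^{-k}e_{k,i}:0\le s_{k,i}\le1\Big\}$$
is compact and convex, and $|x|\le2$ on $D$. Take as the new unit ball
$$(1-\eta)\{x:|x|\le1\}+\eta\operatorname{conv}(D\cup-D).$$
The stated comparison of norms follows.

The dual norm is $\|\psi\|_*=(1-\eta)|\psi|+\eta\max_{x\in D}|\psi(x)|$. Suppose that $\|\psi_j\|_*=\|\psi_j'\|_*=1$ and $\|\psi_j+\psi_j'\|_*\to2$. Then $|\psi_j|+|\psi_j'|-|\psi_j+\psi_j'|\to0$. Hence $\psi_j/|\psi_j|-\psi_j'/|\psi_j'|\to0$, and so $\psi_j-\psi_j'\to0$. Thus $X^*$ is uniformly convex and $X$ is uniformly smooth.

Put $d_{k,i}=\eta2^{-k}e_{k,i}$, and write $x=\phi(x)e+\sum q_{k,i}(x)d_{k,i}$. The maximum of $\phi$ on the unit ball is $1$, and it is attained exactly on
$$K=(1-\eta)e+\eta D=\Big\{e+\sum s_{k,i}d_{k,i}:0\le s_{k,i}\le1\Big\}.$$
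Therefore $J=\phi$ on $K$. Moreover $P:=P_\phi=\mathbb R_+K$, and every $q_{k,i}$ is nonnegative on $P$.

For bounded coefficients $s_{k,i}$ we have
$$\Big\|he+\sum s_{k,i}d_{k,i}\Big\|\le\max\Big\{|h|,\ \sup_{k,i}|h-2s_{k,i}|\Big\}. \tag{16}$$
Indeed, if the right side equals $1$, the vector is $\frac{1+h}2x_+-\frac{1-h}2x_-$, where
$$x_\pm=e+\sum\tfrac12\big(1\mp(h-2s_{k,i})\big)d_{k,i}\in K.$$

**Step 2.** *The weights and the step sizes.*

Let $i_0<N$ be the largest index for which $\{\lambda_{n,i_0}\}$ lacks property (P). Put
$$w_n=\lambda_{n,i_0}\cdots\lambda_{n,N-1},\qquad\theta_n=(1-\beta)\lambda_{n,N}.$$
By Lemma 2.7, $\{w_n\}$ also lacks (P), since $\lambda_{n,i_0}=w_n/\prod_{i_0<i<N}\lambda_{n,i}$. So, for some $m$, there are arbitrarily long blocks without an $m$-pause of $\{w_n\}$.

Choose successive disjoint blocks $I_j\subset(m,\infty)$, of length $j+1$, such that $\{n-m,\dots,n-1\}$ is not an $m$-pause when $n\in I_j$. Put $\epsilon_n=1/(j+1)$ on $I_j$, and $\epsilon_n=1/(n+1)$ elsewhere. Then (C1) and (C2) hold, and
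$$\sum_{n\in I_j}\epsilon_n\ge1. \tag{17}$$
If the weights are periodic, then $\{w_n\}$ is periodic and nonconstant, so it has no $m$-pause for large $m$. In that case any $\{\epsilon_n\}$ with (C1) and (C2) admits successive blocks $I_j\subset(m,\infty)$ satisfying (17). The lengths of the blocks play no further role.

Let $\delta_w$ denote the Dirac measure at $w$. Define probability measures on $[0,1]$ by
$$\nu_1=\delta_0,\qquad\nu_{n+1}=(1-\theta_n)\nu_n+\theta_n\delta_{w_n}.$$
For $n>m$, the measure $\nu_n$ gives mass at least $(1-\beta)a(1-b)^m$ to each of $w_{n-m},\dots,w_{n-1}$. If $n\in I_j$, one of these points is at distance at least $1/(2m)$ from the mean. Hence
$$\operatorname{Var}(\nu_n)\ge\tau:=\frac{(1-\beta)a(1-b)^m}{4m^2}\qquad(n\in I_j). \tag{18}$$

**Step 3.** *The mappings.*

On $[0,1]$ let $\chi_1(w)=1$, $\chi_2(w)=w$ and $\chi_3(w)=1-w^2$. Put $\kappa=1/(4\|q_{1,0}\|_*)\le1/4$. For a probability measure $\nu$ on $[0,1]$ and for $h\in[0,1]$, define
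$$y(\nu)=e+\sum_{k\ge1}\frac\kappa k\sum_{i=1}^3\Big(\int\chi_i\,d\nu\Big)d_{k,i},\qquad\Gamma(h)=he+\sum_{k\ge1}\min\{h,1/k\}\,d_{k,0}.$$
The sets
$$\mathcal G=\{y(\nu):\operatorname{Var}(\nu)\ge\tau\},\qquad\mathcal H=\{(1-w)y+w\Gamma(1):y\in\mathcal G,\ 0\le w\le1\}$$
are nonempty compact subsets of $K$. A point $v\in\mathcal H$ determines its parameter, namely $w(v)=q_{1,0}(v)$.

The first mapping is
$$Tx=\Gamma(g(x)),\qquad g(x)=\max\{0,1-\operatorname{dist}(x,\mathcal G)\}.$$
Since $\Gamma(h)-\Gamma(h')\in(h-h')K$ for $h\ge h'$, the mapping $T$ is nonexpansive. Also $T0=0$, $\|Tx\|=g(x)\le\|x\|$, and $T=\Gamma(1)$ on $\mathcal G$.

The second mapping uses McShane's extension formula [13]. Put $E(x)=\frac12(\|x\|-\phi(x))$. This function is nonnegative and vanishes exactly on $P$. Define
$$\pi_{k,i}(x)=\min\Big\{E(-x),\ \min_{v\in\mathcal H}\Big[\frac\kappa k\chi_i(w(v))+E(v-x)\Big]\Big\},$$
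$$T'x=\phi(x)e+\sum_{k\ge1}\sum_{i=1}^3\pi_{k,i}(x)d_{k,i}.$$
We have $0\le\pi_{k,i}(x)\le\|x\|$, so $T'$ is well defined and $T'0=0$. Because
$$\phi(x)-2E(v-x)=\phi(v)-\|v-x\|,$$
each $\phi-2\pi_{k,i}$ is a supremum of $1$-Lipschitz functions. By (16), $T'$ is nonexpansive.

For $v,v'\in\mathcal H$ we have $E(-v)=1$ and
$$E(v'-v)=\tfrac12\|v'-v\|\ge2\kappa|w(v')-w(v)|.$$
The $\chi_i$ are $2$-Lipschitz, so $\pi_{k,i}(v)=\frac\kappa k\chi_i(w(v))$. Consequently
$$T'\big((1-w)y+wTy\big)=y(\delta_w)\qquad(y\in\mathcal G,\ 0\le w\le1). \tag{19}$$

Set $T_{i_0}=T$, $T_N=T'$, and $T_i=I$ otherwise. Then
$$R_\lambda=T'\big((1-w)I+wT\big),\qquad w=\lambda_{i_0}\cdots\lambda_{N-1}.$$

**Step 4.** *Assertion (a).*

Let $0<w<1$. Suppose that $x=T'z$, where $z=(1-w)x+wTx$, and that $h:=\|x\|>0$. From
$$h\le\|z\|\le(1-w)h+wg(x)\le h$$
we get $g(x)=h$. So some $y(\nu)\in\mathcal G$ satisfies $\|y(\nu)-x\|=1-h$. By (8),
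$$x\in P,\qquad y(\nu)-x\in P.$$
Hence $z\in P$ and $E(-z)=h$. The compact set $\mathcal H_z=\{v\in\mathcal H:v-z\in P\}$ is nonempty, since it contains $(1-w)y(\nu)+w\Gamma(1)$.

For $i=1,2,3$, the equation $x=T'z$ gives
$$\frac k\kappa q_{k,i}(x)=\min\Big\{\frac{kh}\kappa,\ \min_{v\in\mathcal H}\Big[\chi_i(w(v))+\frac k\kappa E(v-z)\Big]\Big\}.$$
As $k\to\infty$, every cluster point of the inner minimizers lies in $\mathcal H_z$. By compactness,
$$\lim_k\frac k\kappa q_{k,i}(x)=\min_{v\in\mathcal H_z}\chi_i(w(v)). \tag{20}$$

Let $v\in\mathcal H_z$. Since $q_{k,0}(x)=0$, the inequality $q_{k,0}(v-z)\ge0$ gives $w(v)\ge w$ once $k\ge1/h$. The inequality $q_{k,1}(v-z)\ge0$ reads
$$1-w(v)\ge(1-w)\frac k\kappa q_{k,1}(x).$$
By (20) with $i=1$, this gives $w(v)\le w$. So $w(v)=w$ on $\mathcal H_z$, and the limit in (20) is $\chi_i(w)$.

Finally, $q_{k,i}(y(\nu)-x)\ge0$ for all $k$, so $\int\chi_i\,d\nu\ge\chi_i(w)$. For $i=2,3$ this says that
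$$\int s\,d\nu(s)\ge w,\qquad\int s^2\,d\nu(s)\le w^2.$$
Thus $\operatorname{Var}(\nu)\le0$, contrary to the definition of $\mathcal G$. Therefore $\mathrm{Fix}(W_\lambda)=\mathrm{Fix}(R_\lambda)=\{0\}$. Since $0\in F\subset\mathrm{Fix}(W_\lambda)$, assertion (a) follows.

**Step 5.** *Assertion (b).*

Put $V_n=\beta I+(1-\beta)W_n$ and $c_n=y(\nu_n)\in K$. By (10), (18) and (19),
$$V_nc_n=c_{n+1}\qquad(n\in I_j).$$

Suppose that the sequence (15) converges. Passing to a convergent subsequence of the weights shows that its limit is fixed by some $W_\lambda$. By (a), $x_n\to0$.

We have $x_{n+1}=V_nx_n+\epsilon_n(e-W_nx_n)$. For $n\in I_j$, inequality (5) therefore gives
$$\|c_{n+1}-x_{n+1}\|^2\le\|c_n-x_n\|^2-2\epsilon_n\big\langle e-W_nx_n,\,J(c_{n+1}-x_{n+1})\big\rangle.$$
Since $Jc_{n+1}=\phi$ and $x_n\to0$, the pairing tends to $\phi(e)=1$. By (17), the quantity $\|c_n-x_n\|^2$ then drops by at least $1$ across each sufficiently late block $I_j$. This is impossible, because $\|c_n-x_n\|\to1$. □

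Theorems 3.1(iii) and 3.2 combine as follows.

**Corollary 3.3.** *Fix $N\ge2$, $\beta\in[0,1)$ and weights $\lambda_{n,i}\in[a,b]\subset(0,1)$. The following are equivalent:*

1. *Scheme (2) with $B=0$ converges strongly in every uniformly smooth space, for all data as in Section 1 satisfying (W), and for every $\{\epsilon_n\}$ satisfying (C1) and (C2).*
2. *Condition (E0) holds.*

**Remark 1.** In Hilbert spaces, Theorem 3.1(i) gives [7, Theorem 3.1] without (D2) and (E1). Its new content lies outside uniformly convex spaces, where W-mappings need not be strongly nonexpansive.

To see this, take $X$ and $T_i$ from Theorem 3.2, and give $\ell^2(X)$ the norm
$$\Big(\sum_j\big(\|x_j\|^2+|x_j|^2/j\big)\Big)^{1/2}.$$
This norm is strictly convex. It is uniformly smooth because the space embeds isometrically in $\ell^2(X)\oplus_2\ell^2$. The mappings $(x_j)\mapsto((1+4/j)^{-1/2}T_ix_j)$ are nonexpansive and fix $0$.

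For $n\in I_1$ we have $\|W_nc_n\|=\|c_n\|$ and $W_nc_n\ne c_n$. Place $c_n$ in the $j$th coordinate and let $j\to\infty$. Under the corresponding W-mapping, the loss of norm tends to zero, but the displacement does not.

**Remark 2.** For the anchored iteration (11) with $B=0$, the proofs of cases (i) and (iii) apply unchanged to self-mappings of a closed convex set containing $u$.

**Remark 3.** Corollary 3.3 quantifies over all step sizes satisfying (C1) and (C2), as does the theorem in [7]. For one prescribed sequence, such as $\epsilon_n=1/(n+1)$, we have proved that (E0) is sufficient, and that it is necessary among periodic weights. We have not determined the exact condition on nonperiodic weights in that case.
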